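# The Worst-Bus Settling Time of Network-Independent Local Voltage Control: A 3/4-Power Law for Linear Rules on Linearized Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltage limits apply at every bus, but convergence rates of local volt/var control are usually proved in Euclidean norms, which weaken as the network grows. We study the worst-bus error in the linearized power flow model, for control rules that know only a bound κ on the loop gain and possibly a bound on the network size. We first show that pseudo-gradient control, with any non-increasing Lipschitz control functions, tracks its equilibrium with an error independent of the size. We then determine, up to absolute constants, the least settling time of linear rules with arbitrary memory whose coefficients are common to all buses. At fixed accuracy it has order $\kappa^{1/2}$ on radial networks of bounded size, $\kappa^{3/4}$ on radial networks of arbitrary size, and $\kappa$ on meshed networks of arbitrary size. With exact measurements and a known disturbance bound, the exponent 3/4 is attained up to logarithms for all non-increasing Lipschitz control functions. Finally, a linear rule that settles in $\kappa/s$ steps on all radial networks must, for large $s$, amplify some voltage fluctuation by $e^{\Omega(s^2)}$.

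## I. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal N$ | buses other than the substation bus 0 |
| $v_i,\ q_i$ | voltage magnitude and controlled reactive injection at bus $i$ |
| $L,\ X$ | grounded Laplacian and reactance matrix, $X=L^{-1}$ |
| $f_i,\ \alpha_i$ | control function at bus $i$ and its slope bound |
| $A,\ G$ | $A=\mathrm{diag}(\alpha_i)$, $G=XA$ |
| $\kappa,\ \nu$ | bounds on the loop gain and the network size |
| $\epsilon,\ \ell$ | accuracy $0<\epsilon\le 1/50$, and $\ell=\log(1/\epsilon)$ |
| $\mathbf 1,\ e_k$ | all-ones vector and $k$-th unit vector |
| $\mathsf T_j,\ \mathsf U_j$ | Chebyshev polynomials of the first and second kind |

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm it induces. For a real matrix this norm is the same over $\mathbb R$ and $\mathbb C$. The constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, are absolute. They are not optimized.

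## II. Introduction

A distribution network may contain thousands of inverters, each adjusting its reactive power from its own voltage. Applying the volt/var curves directly is stable only when they are flat enough [2]. Zhou, Farivar and Chen [1] removed this restriction with a pseudo-gradient update, which moves each injection part of the way toward its curve. They compared its speed with that of gradient control through Taylor estimates and simulations. This leaves a basic question: how quickly can local control bring *every* bus to equilibrium on a large network, and is the pseudo-gradient update close to the best choice?

Later work refined the convergence conditions [3], [4], and Kekatos et al. [5] used Nesterov momentum to obtain a square-root dependence on the condition number. These rates are Euclidean, and passing to a single bus loses a factor that depends on the network. For linear curves, Chebyshev acceleration gives in this way $O(\sqrt\kappa\log(\nu/\epsilon))$ steps, where $\nu$ is the effective number of inverters. Pantazis and Chong [6] give per-bus voltage bounds valid at all times, but these are not settling times.

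We obtain four results in the linearized model.

1. For any non-increasing Lipschitz curves, pseudo-gradient control with stepsize $1/(1+\kappa)$ settles at every bus in $O(\kappa\log(\kappa/\epsilon))$ steps and amplifies fluctuations by $O(\kappa^{3/2})$, whatever the size and topology (Theorem 1).

2. For linear curves, the best linear rule with network-independent coefficients common to all buses needs
$$\asymp\sqrt{\kappa\ell\,\big(\ell+\min\{\log\nu,\sqrt{\kappa\ell}\}\big)}$$
steps on radial networks. It needs $\asymp\kappa\ell$ steps on meshed networks of arbitrary size (Theorem 2).

3. A rule of this class with amplification at most $M$ on all radial networks needs $c\kappa\ell/\sqrt{\log(M/\epsilon)}$ steps. This is tight in a range specified in Theorem 3. Among such rules with polynomial amplification, pseudo-gradient control is therefore optimal up to logarithms.

4. With exact measurements and a known disturbance bound, a local rule attains the exponent 3/4 on radial networks, up to logarithms, for all non-increasing Lipschitz curves (Theorem 4).

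The closest results outside voltage control are the following. Goyal and Grand-Clément [7] show that value iteration admits asymptotic square-root acceleration for reversible Markov chains, and no size-independent acceleration in general. Our matrices are all reversible, and the obstruction comes from their size. Noise amplification by momentum is studied in the Euclidean norm in [8], where it is polynomial in the condition number. The exponential effect found here resembles string instability [9]. Borrowed techniques are credited where they are used.

Section III gives the model. Section IV treats pseudo-gradient control, Section V compares it with the best possible rules, and Section VI concludes.

## III. System Model

### A. Power flow model

Consider a connected network with positive line reactances. Let $L$ be its Laplacian, with reciprocal reactances as weights and with the row and column of bus 0 deleted. We use the model
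$$v(t)=Xq(t)+\tilde v(t),\qquad X=L^{-1},\tag{1}$$
where $\tilde v(t)$ collects the effects of loads, real generation and the substation voltage. On a radial network, $X_{ij}$ is the total reactance shared by the paths from bus 0 to $i$ and to $j$, so (1) is the model of [1], [2]. On a meshed network it is the usual lossless linearization.

We record some standard facts about M-matrices [11].

**Lemma 1.** *For diagonal $D\ge0$, we have $0\le(L+D)^{-1}\le X$ entrywise, $\|(L+D)^{-1}D\|\le1$, and $\|(I+XD)^{-1}\|\le2$.*

*Proof.* The matrix $L+D$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative. The remaining claims follow from $X-(L+D)^{-1}=XD(L+D)^{-1}$, from $(L+D)\mathbf 1\ge D\mathbf 1$, and from $(I+XD)^{-1}=I-(L+D)^{-1}D$. ∎

### B. Local volt/var control

We make two assumptions throughout.

- **A1:** Each $f_i:\mathbb R\to\mathbb R$ is non-increasing and $\alpha_i$-Lipschitz, with $\alpha_i>0$.
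- **A2:** The loop gain $\|G\|=\max_i\sum_jX_{ij}\alpha_j$ is at most $\kappa$, where $\kappa\ge1$.

Deadbands and reactive power limits are part of $f_i$. The *size* of a network is $\sum_i\alpha_i/\min_i\alpha_i$. It is the number of inverters when every bus has one and they are identical. The matrix $G$ is self-adjoint for the inner product with weights $\alpha_i$, and its eigenvalues lie in $(0,\kappa]$.

For each $\tilde v$ there is a unique equilibrium $v^*=\tilde v+Xf(v^*)$. Indeed, this equation characterizes the minimizer of the strongly convex function
$$\tfrac12(v-\tilde v)^TL(v-\tilde v)-\sum_i\int_0^{v_i}f_i(s)\,ds .$$
Write $v^*(t)$ for the equilibrium belonging to $\tilde v(t)$.

The system is at equilibrium at time $-1$, and $q(0)=q(-1)$. The disturbance is $d(t)=\tilde v(t)-\tilde v(-1)$. We call it a *step* if $d(t)=d$ for all $t\ge0$. Lemma 1, with $D$ formed from the secant slopes of $-f$, gives
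$$\|v^*(t)-v(-1)\|\le2\|d(t)\|.\tag{2}$$

A *local rule* computes $q_i(t)$ from $t$, $f_i$, $\alpha_i$, the past voltages at bus $i$, and constants such as $\kappa,\nu,\epsilon$ that are common to all buses. The pseudo-gradient rule of [1] is
$$q_i(t+1)=(1-\gamma)q_i(t)+\gamma f_i(v_i(t)).\tag{3}$$
For $0<\gamma\le1$ it stays within the range of $f_i$, so no projection is needed.

**Definition 1.** A local rule is *linear* if, whenever each $f_i$ is affine with slope $-\alpha_i$, it takes the form
$$q(t)-q(-1)=-A\sum_{s=0}^{t-1}K_{ts}\,\big(v(s)-v(-1)\big),\tag{4}$$
with real scalars $K_{ts}$ that depend only on the common constants.

This class contains (3) with any stepsize schedule. It also contains the gradient, proximal, heavy-ball, Nesterov and Chebyshev iterations, with the stepsize at bus $i$ scaled by $\alpha_i$.

### C. Worst-bus performance

**Definition 2.** A rule *settles at step $T$* on a class of networks if $\|v(T)-v^*\|\le\epsilon\|d\|$ for every network in the class and every step $d$. Its *amplification* is at most $M$ if, for every such network and every disturbance,
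$$\|v(t)-v(-1)\|\le M\max_s\|d(s)\|,\qquad 0\le t\le T.$$

After a step, holding $q$ fixed from time $T$ preserves the accuracy. Amplification describes the response to the rapid fluctuations that local control is installed to handle.

## IV. Pseudo-gradient Control on Networks of Arbitrary Size

The Lyapunov function of [1] sums over the whole network. We instead build one for each bus, using a localized form of the classical diagonal scaling of M-matrices [11].

**Lemma 2.** *Let $\mu>0$ satisfy $\beta:=\mu\kappa<1$, and let $B=L-\mu A$. For each bus $k$ there are weights $w_j\ge0$ such that*
$$\sum_jw_j\alpha_j\le\frac{\kappa}{1-\beta},\qquad \sum_jw_ju_j(Bu)_j\ge\frac{1-\beta}{2}\,u_k^2\quad\text{for all real }u.$$

*Proof.* We have $B^{-1}=\sum_{i\ge0}(\mu G)^iX\ge0$. Put
$$g=B^{-1}e_k,\qquad h=(I-\mu G)^{-1}\mathbf 1,\qquad w_j=g_j/h_j .$$
Then $1\le h_j\le1/(1-\beta)$ and $Bh=L\mathbf 1\ge0$. By symmetry of $B$,
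$$\sum_jw_j\alpha_j\le e_k^TB^{-1}A\mathbf 1\le\kappa/(1-\beta).$$
Write $u_j=h_jy_j$. Since $B_{ji}\le0$ for $i\ne j$,
$$\sum_{j,i}g_jB_{ji}h_i\,y_jy_i\ge\sum_{j,i}g_jB_{ji}h_i\frac{y_j^2+y_i^2}{2}=\frac12\sum_jg_j(Bh)_jy_j^2+\frac12h_ky_k^2\ge\frac{u_k^2}{2h_k}.$$
The left side is $\sum_jw_ju_j(Bu)_j$. ∎

**Theorem 1.** *Suppose A1–A2 hold and $0<\gamma<2/(2+\kappa)$. Let $\beta=\gamma\kappa/(2-2\gamma)$. On every radial or meshed network, rule (3) satisfies*
$$\|v(t)-v^*(t)\|\le\frac{\sqrt\kappa}{1-\beta}\sum_{s=0}^t(1-\gamma)^{(t-s)/2}\,\|\tilde v(s)-\tilde v(s-1)\|.$$

*Proof.* We use the gap function of perturbed best-response dynamics [10],
$$H_i(q,v)=\sup_{v'}\int_v^{v'}(f_i(s)-q)\,ds .$$
It is nonnegative, convex in $q$, and zero at $q=f_i(v)$. By A1, for all scalars $v'$ and $b$,
$$H_i(q,v)\ge(q-f_i(v'))(v-v'),\tag{5}$$
$$H_i(q,v+b)=H_i(q,v)+\int_v^{v+b}(q-f_i(s))\,ds\le H_i(q,v)+(q-f_i(v))b+\tfrac{\alpha_i}{2}b^2.\tag{6}$$
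The last expression is nonnegative for every $b$, so $(q-f_i(v))^2\le2\alpha_iH_i(q,v)$. Substituting this in (6) gives
$$\sqrt{H_i(q,v+b)}\le\sqrt{H_i(q,v)}+\sqrt{\alpha_i/2}\,|b|.\tag{7}$$

Fix a bus $k$ and take the weights of Lemma 2 with $\mu=\gamma/(2-2\gamma)$. Set $W(t)=\sum_jw_jH_j(q_j(t),v_j(t))$, so that $W(-1)=0$.

Let $a=q(t+1)-q(t)$ and $b=Xa$. Then $q(t+1)-f(v(t))=-a/(2\mu)$ and $a-\mu Ab=Bb$. Convexity in $q$ and (6) give
$$H_j(q_j(t+1),v_j(t)+b_j)\le(1-\gamma)H_j(q_j(t),v_j(t))-\frac{b_j(Bb)_j}{2\mu}.$$
By Lemma 2, the weighted sum of the right side is at most $(1-\gamma)W(t)$. Since $v(t+1)=v(t)+b+\tilde v(t+1)-\tilde v(t)$, inequality (7) and Minkowski's inequality yield
$$\sqrt{W(t+1)}\le\sqrt{(1-\gamma)W(t)}+\sqrt{\frac{\kappa}{2(1-\beta)}}\;\|\tilde v(t+1)-\tilde v(t)\|.\tag{8}$$

Finally, put $u=v(t)-v^*(t)$, so that $q(t)-f(v^*(t))=Lu$. By (5) and Lemma 2,
$$W(t)\ge\sum_jw_ju_j(Lu)_j\ge\sum_jw_ju_j(Bu)_j\ge\tfrac{1-\beta}{2}u_k^2 .$$
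Iterating (8) proves the bound at bus $k$, which was arbitrary. ∎

*Remarks.* For $\gamma=1/(1+\kappa)$ we have $\beta=1/2$. The rule then settles at every step $T\ge2(1+\kappa)\log(2\sqrt\kappa/\epsilon)$. By (2), its amplification is at most $2+8\sqrt\kappa(1+\kappa)$. Starting at equilibrium is no restriction for convergence, since any $q(0)$ in the range of $f$ is an equilibrium injection for a suitable $\tilde v(-1)$.

## V. Comparative Study of Settling Time and Amplification

In Subsections A–D the control functions are affine with slopes $-\alpha_i$, and we shift coordinates so that $v(-1)=q(-1)=0$. Regard $K$ as a strictly lower triangular matrix indexed by $0,\dots,T$. The response of (4) to a step is $v(T)=P(G)d$, where
$$P(z)=e_T^T(I+zK)^{-1}\mathbf 1 .$$
This polynomial has degree at most $T$, and $P(0)=1$.

Every such polynomial occurs. Indeed, taking $q(t)=-Av(t-1)$ for $t<T$ produces the polynomials $\sum_{j\le t}(-z)^j$. These form a basis in degree less than $T$, and the last row of $K$ can combine them freely.

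Since $v^*=(I+G)^{-1}d$, a rule settles at step $T$ exactly when, throughout the class,
$$\|r(G)\|\le\epsilon,\qquad r(z):=P(z)-\frac1{1+z}.\tag{9}$$

### A. Compressing the pseudo-gradient iteration

Let $m=\lceil\kappa\rceil+1$ and $\rho=1-1/(2m)$. The iteration matrix of (3) with $\gamma=1/m$ is $Y=I-(I+G)/m$. Its eigenvalues lie in $[0,1)$.

**Lemma 3.** *On every network and for all $j\ge0$,*
$$\|Y^j\|\le6m\rho^j,\qquad\Big\|Y^j\Big(\frac1m\sum_{i=0}^{m-1}Y^i\Big)^2\Big\|\le6\rho^j .$$

*Proof.* Suppose $\sigma:=\mathrm{Re}(1/z)<1/\kappa$. The matrix $G^{-1}=A^{-1}L$ has nonpositive off-diagonal entries, so $e^{-tG^{-1}}\ge0$ for $t\ge0$. Taking Laplace transforms gives
$$\|(G^{-1}-1/z)^{-1}\|\le\|(L-\sigma A)^{-1}A\|\le\frac{2}{1/\kappa-\sigma}.$$
For $\sigma\ge0$ the last bound follows from the Neumann series. For $\sigma<0$ it follows from Lemma 1, which bounds the norm by $\min\{\kappa,1/|\sigma|\}$.

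Put $a=m-1\ge\kappa$. On the circle $|z-a|=a+\frac12$ we have $|z|\ge\frac12$ and
$$|z|^2(1/\kappa-\sigma)\ge|z|^2/(2a)-\mathrm{Re}\,z\ge\tfrac12 .$$
The identity $(z-G)^{-1}=z^{-1}I+z^{-2}(G^{-1}-1/z)^{-1}$ therefore gives $\|(z-G)^{-1}\|\le6$ there. Equivalently, $\|(y-Y)^{-1}\|\le6m$ on $|y|=\rho$.

Both claims now follow from Cauchy's formula. For the second, Parseval's identity shows that the mean of $|m^{-1}\sum_{i<m}y^i|^2$ over this circle is at most $1/m$. ∎

The next estimate is what distinguishes radial networks.

**Lemma 4.** *On a radial network, if $z\in\mathbb C$ has distance $\delta>0$ from $[0,\kappa]$, then $\|(z-G)^{-1}\|\le e^{\kappa/\delta}/\delta$.*

*Proof.* Let $(z-G)u=d$ with $\|d\|\le1$. Put $y=Gu$ and $y_0=0$. Fix a bus $k$, with path $0=k_0,k_1,\dots,k_J=k$. Let $x_j$ be the reactance of the line $(k_{j-1},k_j)$, let $\mathcal S_j$ be the subtree rooted at $k_j$, and let $a_j=\sum_{i\in\mathcal S_j}\alpha_i$. Then
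$$\sum_jx_ja_j=(G\mathbf 1)_k\le\kappa .$$

On $\mathcal S_j$ we have $(z-G_j)u=d+y_{k_{j-1}}\mathbf 1$, where $G_j$ is the gain matrix of $\mathcal S_j$ with $k_{j-1}$ as its substation. This matrix is self-adjoint for the weights $\alpha_i$, and its spectrum lies in $[0,\kappa]$. The weighted root mean square of $u$ over $\mathcal S_j$ is thus at most $(1+|y_{k_{j-1}}|)/\delta$. Hence
$$|y_{k_j}-y_{k_{j-1}}|=x_j\Big|\sum_{i\in\mathcal S_j}\alpha_iu_i\Big|\le\frac{x_ja_j}{\delta}\,(1+|y_{k_{j-1}}|).$$
It follows that $1+|y_k|\le\prod_j(1+x_ja_j/\delta)\le e^{\kappa/\delta}$. Finally, $u_k=(d_k+y_k)/z$ and $|z|\ge\delta$. ∎

We combine this with the random-walk expansion of powers in Chebyshev polynomials [12], [13].

**Lemma 5.** *Let $j,k,t$ be positive integers with $j\le t$ and $k^2\ge\min\{100t^{3/2},\,2t\log\nu\}$. There is a convex combination $\Pi$ of $\mathsf T_0,\dots,\mathsf T_k$ such that*
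$$\|Y^j-\Pi(Y)\|\le4e^{-k^2/(8t)}$$
*on every radial network of size at most $\nu$.*

*Proof.* We first show that, for $s\ge1$,
$$\|\mathsf T_s(Y)\|\le\min\{\sqrt\nu,\ e^{5s^{2/3}}\}.\tag{10}$$
The first bound holds because $\mathsf T_s(Y)$ is nonexpansive in the weighted Euclidean norm.

For the second, Lemma 4 gives $\|(y-Y)^{-1}\|\le e^{1/\delta}/\delta$ when $y$ has distance at least $\delta$ from $[-1,1]$. Take the ellipse $y=\cos(\omega+\mathrm i\eta)$ with $\eta=s^{-1/3}$. Its distance from $[-1,1]$ is at least $\cosh\eta-1\ge\eta^2/2$, its length is at most $2\pi\cosh1$, and $|\mathsf T_s|\le e^{s\eta}$ on it. Cauchy's formula gives
$$\|\mathsf T_s(Y)\|\le2\cosh(1)\,s^{2/3}e^{3s^{2/3}}\le e^{5s^{2/3}}.$$

By (10) and the hypothesis on $k$, we have $\|\mathsf T_s(Y)\|\le e^{s^2/(4t)}$ for all $s\ge k$. Let $S$ be a sum of $j$ independent uniform signs. Then $y^j=\mathbb E\,\mathsf T_{|S|}(y)$. With $\Pi=\mathbb E\,\mathsf T_{\min\{|S|,k\}}$,
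$$\|Y^j-\Pi(Y)\|\le2\,\mathbb E\big[e^{S^2/(4t)};\,|S|>k\big]\le2e^{-k^2/(8t)}\,\mathbb E\,e^{3S^2/(8t)}.$$
The last expectation is at most 2, by the sub-Gaussian bound $\mathbb Ee^{\lambda S^2/(2t)}\le(1-\lambda)^{-1/2}$ for $0\le\lambda<1$. ∎

### B. Obstructions to fast settling

The eigenvalues of $G$ are real. We show that large networks nevertheless force $r$ to be small on a complex region, and that this requires high degree. Define
$$\Sigma_R=\Big\{z:\ 0<|z|\le R,\ \ \cos(\arg z)\ge\tfrac1{10}(|z|/R)^{1/5}\Big\}.$$
On this set $\mathrm{Re}(1/z)\ge1/(10R)$.

Let $p(z)=(1+z)r(z)$. This is a polynomial of degree at most $T+1$, with $p(0)=0$ and $p(-1)=-1$. Put $\tau=2(T+1)/\sqrt\kappa$.

**Lemma 6.** *Suppose $|r|\le\epsilon$ on $[0,\kappa]$. Then $T\ge1$, $\tau\ge\ell/2$, and*
$$|p(\zeta)|\le2\epsilon(1+|\zeta|)\,e^{\tau\sqrt{|\zeta|}}\qquad(\zeta\in\mathbb C).\tag{11}$$
*If also $|r|\le5\epsilon$ on $\Sigma_R$, then $\tau\ge\ell\sqrt R/100$.*

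*Proof.* If $T=0$, then $r(\kappa)\ge1/2$, which is excluded.

The Green function of the complement of $[0,\kappa]$ is given by $g(\kappa\sin^2\omega)=2|\mathrm{Im}\,\omega|$, so $g(\zeta)\le2\sqrt{|\zeta|/\kappa}$. Bernstein's lemma [17] states that $|p|e^{-(T+1)g}\le\max_{[0,\kappa]}|p|$ everywhere. This maximum is at most $\epsilon(1+\kappa)$.

With the principal square root, $1+|\zeta|\le|1+\sqrt{-\zeta}|^2\le2(1+|\zeta|)$. The continuous function
$$|p(\zeta)|\,e^{-(T+1)g(\zeta)}\big/|1+\sqrt{-\zeta}|^2$$
is therefore at most $\epsilon$ on $[0,\kappa]$ and on $|\zeta|\ge\kappa$. Its logarithm is subharmonic on the remaining slit disk, so it is at most $\epsilon$ everywhere. This proves (11). Taking $\zeta=-1$ gives $\tau\ge\ell-\log4\ge\ell/2$, which also proves the last claim for $R\le1$.

For $R>1$, let $\Omega=\{0<|z|<R\}\setminus\Sigma_R$. On its closure $\mathrm{Re}\,z\le|z|/10$, which implies $1+|z|\le2|z-1|$. The subharmonic function
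$$U(z)=\log\frac{|p(z)|}{10\epsilon|z-1|}$$
is nonpositive at $0$ and on $\partial\Omega\cap\Sigma_R$. The rest of $\partial\Omega$ lies on $|z|=R$, and there (11) gives $U\le\tau\sqrt R$.

Write $-z/R=se^{\mathrm i\psi}$ with $|\psi|<\pi$. The function
$$h=s\cos\psi-\tfrac12s^{6/5}\cos(6\psi/5)$$
is harmonic on $\Omega$. It satisfies $h\ge s^{6/5}/20$ on the closure, as two cases show.

- If $|\psi|\le\pi/2$, then $h\ge s^{6/5}\big(\cos\psi-\frac12\cos(6\psi/5)\big)$. The bracket decreases in $|\psi|$, so it is at least $\frac12\sin(\pi/10)>0.15$.
- Otherwise $|\psi|\le\pi/2+0.11$ and $\cos\psi\ge-s^{1/5}/10$. Hence $h\ge(0.15-0.1)s^{6/5}$.

The maximum principle now gives $U\le20\tau\sqrt R\,h$ on $\Omega$. At $z=-1$ we have $h\le1/R$, so $\ell-\log20\le20\tau/\sqrt R$. Since $\epsilon\le1/50$, the left side is at least $\ell/5$. ∎

The *tapered feeder* $\mathcal F(N,\theta)$ is the path $0,1,\dots,N$ with
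$$\alpha_j=4^{N-j},\qquad X_{jj}=(\theta/N)\,4^{j-N}.$$
Inverter capacity decreases, and line reactance increases, away from the substation. The size is at most $4^N$, and $\|G\|=\mathrm{tr}\,G=\theta$. The matrix $A^{1/2}XA^{1/2}$ has entries $(\theta/N)2^{-|i-j|}$, so the eigenvalues of $G$ are at most $3\theta/N$.

For a vector $u$, let $F_u(s)=e_N^T(I+sG)^{-1}u$, and let $Q(z)=\det(I-G/z)$. The next lemma produces an approximate eigenvector in the sense of [14]. Its formula for $F_{\mathbf 1}$ is the classical one for birth–death passage times [15].

**Lemma 7.** *On $\mathcal F(N,\theta)$, let $\mathrm{Re}\,z\ge3\theta/N$ and $\sigma=\mathrm{Re}(1/z)$. Then $|Q(z)|\le e^{-\theta\sigma/2}$, and there is a vector $\phi$ with $\phi_N=\|\phi\|=1$ such that*
$$G\phi=z\phi-zQ(z)\mathbf 1.\tag{12}$$
*Moreover,*
$$F_{\mathbf 1}(s)=\frac1{\det(I+sG)},\qquad(1+sz)F_\phi(s)=1+szQ(z)F_{\mathbf 1}(s).\tag{13}$$

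*Proof.* Let $x_j$ be the reactance of the line $(j-1,j)$. Define
$$\phi_N=1,\qquad\phi_{j-1}=\phi_j-\frac{x_j}{z}\sum_{i\ge j}\alpha_i\phi_i .$$
Let $G_j$ be the gain matrix of the buses beyond $j$, with $j$ as their substation. Summing the recursion gives
$$(I-G_j/z)(\phi_i)_{i>j}=\phi_j\mathbf 1 .$$

Replace the last column of $I-G_j/z$ by $\mathbf 1$. Each column of $G_j$ is constant from the diagonal downward. Adding multiples of the last column therefore makes the matrix upper triangular with unit diagonal. Cramer's rule now gives $\phi_j=\det(I-G_j/z)$, and the same calculation gives the formula for $F_{\mathbf 1}$. The case $j=0$ yields (12).

The eigenvalues $\lambda$ of $G_j$ are positive. They are at most $3\theta/N$, because $G_j$ is nonnegative and entrywise dominated by a principal block of $G$. Hence
$$|1-\lambda/z|^2=1-\lambda(2\,\mathrm{Re}\,z-\lambda)/|z|^2\le1-\lambda\sigma .$$
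This gives $|\phi_j|\le1$ and the bound on $Q(z)$. For the last identity, apply $e_N^T(I+sG)^{-1}$ to $(I+sG)\phi=(1+sz)\phi-szQ(z)\mathbf 1$. ∎

### C. The optimal settling time

**Theorem 2.** *Let $\kappa\ge1$, $1\le\nu\le\infty$ and $0<\epsilon\le1/50$. Consider affine control functions and linear rules.*

*(a) The least $T$ at which a single rule settles on all radial networks of gain at most $\kappa$ and size at most $\nu$ satisfies*
$$T\asymp\sqrt{\kappa\ell\,\big(\ell+\min\{\log\nu,\sqrt{\kappa\ell}\}\big)}.$$
*In particular, $T\asymp(\kappa\ell)^{3/4}+\sqrt\kappa\,\ell$ when the size is unrestricted.*

*(b) On all networks of gain at most $\kappa$, with meshes allowed and size unrestricted, the least $T$ satisfies $T\asymp\kappa\ell$.*

*Proof. Upper bounds.* It suffices to find a polynomial $\Pi$ of degree at most $T$ with $\Pi(1)=1$ and $\|\Pi(Y)\|\le\epsilon$. Indeed,
$$P(z)=\frac{1+z\,\Pi(1-(1+z)/m)}{1+z}$$
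is then a polynomial of degree at most $T$ with $P(0)=1$. It gives $r(G)=(L+A)^{-1}A\,\Pi(Y)$, so (9) follows from Lemma 1.

Let $j=\lceil2m\log(12/\epsilon)\rceil$ and $\Pi_0(y)=y^j\big(m^{-1}\sum_{i<m}y^i\big)^2$. Lemma 3 gives $\|\Pi_0(Y)\|\le\epsilon/2$. The degree is at most $t:=j+2m=O(\kappa\ell)$, which proves the upper bound in (b).

The polynomial $\Pi_0$ is a convex combination of monomials. For (a), replace each monomial using Lemma 5 with
$$k=\Big\lceil\big(8t\log(8/\epsilon)+\min\{100t^{3/2},\,2t\log\nu\}\big)^{1/2}\Big\rceil .$$
The added error is at most $\epsilon/2$, and $k$ has the stated order.

*Lower bound in (a).* Single-line networks give $|r|\le\epsilon$ on $[0,\kappa]$. Thus Lemma 6 applies, and $\tau\ge\ell/2$. Put
$$N=\big\lfloor\min\{\log_4\nu,\sqrt{\kappa\ell}\}\big\rfloor .$$
Since $T\ge\tau\sqrt\kappa/4$, it remains to show that $\tau>\sqrt{N\ell}/12000$ when $N\ge1$. Suppose otherwise, and let $R=N/\ell$.

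Fix $z\in\Sigma_R$, and let $\sigma=\mathrm{Re}(1/z)$ and $\theta=N\,\mathrm{Re}\,z/3$. Since $\theta\le N^2/(3\ell)\le\kappa$, the feeder $\mathcal F(N,\theta)$ belongs to the class. Also,
$$\theta\sigma^{3/2}=\frac N3\,\frac{\cos^{5/2}(\arg z)}{\sqrt{|z|}}\ge\frac{\sqrt{N\ell}}{1000}\ge12\tau.\tag{14}$$

Take $\phi$ from Lemma 7, and let $\varrho=8/\sigma\ge8|z|$. Cauchy's formula and (13), with $s=-1/\zeta$, give
$$p(z)=e_N^Tp(G)\phi+\frac1{2\pi\mathrm i}\oint_{|\zeta|=\varrho}\frac{zQ(z)}{\zeta Q(\zeta)}\,\frac{p(\zeta)}{\zeta-z}\,d\zeta .$$
By (9) and (12), the first term has modulus at most $\epsilon\|(I+G)\phi\|\le2\epsilon|1+z|$.

The eigenvalues of $G$ are at most $\varrho/8$, so $|Q(\zeta)|\ge e^{-2\theta/\varrho}=e^{-\theta\sigma/4}$ on the contour. By (11) and (14), the second term has modulus at most
$$\frac{2\epsilon|z|(1+\varrho)}{\varrho-|z|}\exp\Big(\tau\sqrt{8/\sigma}-\frac{\theta\sigma}{4}\Big)\le3\epsilon|1+z|.$$
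Thus $|r|\le5\epsilon$ on $\Sigma_R$. Lemma 6 gives $\tau\ge\sqrt{N\ell}/100$, a contradiction.

*Lower bound in (b).* Let $R=\kappa/20$ and $z'\in\Sigma_R$. Define $z$ by $1/z=1/z'-1/\kappa$, so that $\mathrm{Re}\,z>0$. Take $\mathcal F(N,N\,\mathrm{Re}\,z/3)$, and join each bus $j$ to the substation by an extra line of reactance $\kappa/\alpha_j$. The new gain matrix is $G'=(L+A/\kappa)^{-1}A$, and $\|G'\|\le\kappa$ for every $N$ by Lemma 1.

By Lemmas 1 and 7,
$$(G'-z')\phi=(1+z/\kappa)^{-1}(I+G/\kappa)^{-1}(G-z)\phi$$
tends to zero in norm as $N\to\infty$. Now $r(G')-r(z')I=B(G'-z')$, where $B$ is a fixed polynomial in $G'$ plus $(1+z')^{-1}(I+G')^{-1}$. The norm of $B$ is bounded independently of $N$. Since $\|\phi\|=1$, we obtain $|r(z')|\le\epsilon$. Lemma 6 gives $\tau\ge c\ell\sqrt\kappa$, as required. ∎

*Remarks.* All slopes in the lower-bound networks are integers. Each bus can therefore be read as a group of identical inverters, and letting $K$ depend on an inverter's own rating would not help. The lower bounds also hold if A2 is replaced by $\lambda_{\max}(G)\le\kappa$, since this enlarges the class. They do not cover communication, bus-by-bus tuning from network data, or rules outside Definition 1.

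### D. The price of speed

**Theorem 3.** *Consider affine control functions, linear rules, and all radial networks of gain at most $\kappa$.*

*(a) A rule that settles at step $T$ with amplification at most $M$ satisfies*
$$T\ge\frac{c\,\kappa\ell}{\sqrt{\log(M/\epsilon)}} .$$

*(b) If $\epsilon\le\min\{1/50,1/\kappa\}$ and $C\ell\le\log M\le\sqrt{\kappa\ell}$, some rule with amplification at most $M$ settles at a step $T=O(\kappa\ell/\sqrt{\log M})$.*

*Proof.* (a) We have $M\ge1$ because $v(0)=d(0)$. Put $R=\kappa/\big(20\log(5M^2/\epsilon)\big)$ and fix $z\in\Sigma_R$. Apply Lemma 7 to $\mathcal F(N,\kappa)$ with $N\ge3\kappa/\mathrm{Re}\,z$. Writing $Q=Q(z)$, we have
$$|Q|\le e^{-\kappa/(20R)}=\epsilon/(5M^2).$$

A disturbance $d(t)=\eta(t)u$, with a scalar sequence $\eta$, produces the voltage sequence $F_u(K)\eta$ at bus $N$. Hence $\|F_{\mathbf 1}(K)\|\le M$ and $\|F_\phi(K)\|\le M$. With $Z=(I+zK)^{-1}$, identity (13) reads
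$$F_\phi(K)=Z+Q\,(I-Z)F_{\mathbf 1}(K).$$
Since $|Q|M\le1/2$, this gives $\|Z\|\le2M+1$, and then $\|F_\phi(K)-Z\|\le4M^2|Q|$. Applying this to the constant sequence and reading the entry at time $T$, we get
$$|e_N^TP(G)\phi-P(z)|\le4M^2|Q| .$$

Identity (13) at $s=1$ also gives $|F_\phi(1)-1/(1+z)|\le|Q|$. Together with (9), these bounds imply $|r(z)|\le\epsilon+5M^2|Q|\le2\epsilon$. Single-line networks again give $|r|\le\epsilon$ on $[0,\kappa]$, so Lemma 6 proves (a).

(b) Let $c_1\le1$ be a small absolute constant, and set
$$t=\lceil2m\log(12m/\epsilon)\rceil,\quad b=\lfloor(c_1\log M)^2\rfloor,\quad J=\lceil t/b\rceil,\quad k=\lceil10b^{3/4}\rceil .$$
Then $b\le t=O(\kappa\ell)$. If $C$ is large enough in terms of $c_1$, each of $m$, $J$ and $1/\epsilon$ is at most $e^{\sqrt b}$.

Lemma 5 supplies a convex combination $\Pi$ of $\mathsf T_0,\dots,\mathsf T_k$ with $\|\Pi(Y)-Y^b\|\le\xi:=4e^{-12\sqrt b}$. Expanding powers and using Lemma 3 gives, for $j\le J$,
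$$\|\Pi(Y)^j-Y^{bj}\|\le6m\big((1+6m\xi)^j-1\big)\le72m^2J\xi\le\epsilon/2 .$$
Thus $\|\Pi(Y)^j\|\le7m$ and $\|\Pi(Y)^J\|\le\epsilon$.

Run $J$ blocks of $k$ steps. Let $\Phi(q)$ be the update (3) with $\gamma=1/m$, evaluated by applying $q$ and measuring the voltage. In each block compute
$$q^{(1)}=\Phi(q^{(0)}),\qquad q^{(i+1)}=2\Phi(q^{(i)})-q^{(i-1)} .$$
Start the next block from the combination of $q^{(0)},\dots,q^{(k)}$ with the coefficients of $\Pi$. Under a step, each block multiplies $v-v^*$ by $\Pi(Y)$, and $\|v(0)-v^*\|\le\|d\|$ by Lemma 1. The rule therefore settles at $T=Jk=O(t/b^{1/4})$.

Now let $\|d(s)\|\le1$ for all $s$. In the variable $x=Xq$, the map $\Phi$ is $x\mapsto Yx-Gd(s)/m$, whose forcing term has norm at most 1. Within a block, each forcing term propagates through $\mathsf U_i(Y)$ or $2\mathsf U_i(Y)$ with $i<k$. Since $\mathsf U_i=\sum_{l=0}^i\mathsf T_{|i-2l|}$, bound (10) shows that the forced response is at most
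$$\Gamma=2k^2e^{5k^{2/3}}=e^{O(\sqrt b)} .$$
At the start of any block, $\|x\|\le7mJ\Gamma$. Within the block, $\|x\|\le7mJ\Gamma e^{5k^{2/3}}+\Gamma$. The amplification is therefore $e^{O(\sqrt b)}$, with an implied constant independent of $c_1$. It is at most $M$ when $c_1$ is small. ∎

*Remarks.* At fixed $\epsilon$ and large $\kappa$, any linear rule that reaches the optimal order $\kappa^{3/4}$ has amplification at least $e^{\Omega(\sqrt\kappa)}$. If the amplification must be polynomial in $\kappa$, then $T=\Omega(\kappa/\sqrt{\log\kappa})$. Theorem 1 shows that the pseudo-gradient rule comes within logarithmic factors of this bound.

### E. General control functions

Deadbands and saturation do not increase the radial exponent. We follow a path of smoothed problems by Newton's method, using the stability of Hessians on maximum-norm balls as in [16].

**Theorem 4.** *Given $\kappa\ge1$, $0<\epsilon\le1/50$ and $E>0$, there is a local rule, using exact measurements, with the following property. On every radial network satisfying A1–A2, and for every step with $\|d\|\le E$, it achieves $\|v(T)-v^*\|\le\epsilon E$ at a time*
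$$T=O\big(\kappa^{3/4}\log^3(2\kappa)\log(\kappa/\epsilon)\big).$$
*The rule is linear in the sense of Definition 1. By Theorem 2, the exponent 3/4 is optimal among such rules.*

*Proof.* Suppose each bus knows its own entry of a vector $y$. Applying $q(-1)+y$ and subtracting $v(0)$ from the measured voltage gives it the corresponding entry of $Xy$. Thus $Xy$, or $\tilde v+Xy$, costs one step.

Put $\Lambda=1+\log\kappa$. We show how to turn a locally stored estimate $w^0$ with $\|w^0-v^*\|\le\Delta$, where $\Delta$ is known, into one with error at most $\Delta/2$.

*Smoothing.* Let $\xi$ have density $e^{-|\xi|}/2$. Define $f_i^\eta(v)=\mathbb Ef_i(v+\eta\xi)$ and $D_i=-(f_i^\eta)'$. The form of the density gives
$$0\le D_i\le\alpha_i,\qquad D_i(v+b)\le e^{|b|/\eta}D_i(v).\tag{15}$$
Since $\mathbb E(|\xi|-\log\kappa)^+=1/\kappa$,
$$|\partial_\eta f_i^\eta(v)|=|\mathbb E\,\xi f_i'(v+\eta\xi)|\le D_i(v)\log\kappa+\alpha_i/\kappa .$$

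Let $v^\eta$ be the equilibrium for $f^\eta$. It tends to $v^*$ as $\eta\to0$, and it satisfies $(L+D)\partial_\eta v^\eta=\partial_\eta f^\eta$, where $D=\mathrm{diag}(D_i(v_i^\eta))$. Lemma 1 gives $\|\partial_\eta v^\eta\|\le\Lambda$. Fix $\eta=\Delta/(8\Lambda)$, so that $\|v^\eta-v^*\|\le\Delta/8$.

*The path.* For $0<\mu\le4$, let $u^\mu$ be the equilibrium for $g^\mu(v)=f^\eta(v)-\mu A(v-w^0)$. For $0<\mu'<\mu$ there are nonnegative diagonal secant matrices $\bar D$ and $\hat D$ such that
$$(L+\bar D+\mu A)(u^\mu-v^\eta)=\mu A(w^0-v^\eta),$$
$$(L+\hat D+\mu A)(u^\mu-u^{\mu'})=(\mu-\mu')A(w^0-u^{\mu'}).$$
Lemma 1 gives, in turn,
$$\|u^\mu-v^\eta\|\le\tfrac98\Delta\min\{1,\mu\kappa\},\quad\|u^\mu-w^0\|\le3\Delta,\quad\|u^\mu-u^{\mu'}\|\le3\Delta(1-\mu'/\mu).\tag{16}$$

*A Newton step.* At an estimate $w$, let $S=\mathrm{diag}(D_i(w_i))+\mu A$. Its diagonal entries lie in $(0,5\alpha_i]$. Theorem 2(a), with gain $5\kappa$ and unrestricted size, supplies one polynomial $P$ of degree $O(\kappa^{3/4}\Lambda)$ such that, for all these $S$,
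$$\|P(XS)-(I+XS)^{-1}\|\le1/(50\kappa).$$
Set
$$w^+=w-P(XS)\big(w-\tilde v-Xg^\mu(w)\big).$$

Let $e=w-u^\mu$. The expression in parentheses equals $(I+X\bar S)e$, where $\bar S$ is the secant matrix of $-g^\mu$. Its norm is at most $6\kappa\|e\|$. An exact Newton step would leave the error $(L+S)^{-1}(S-\bar S)e$.

If $\mu=4$ or $\|e\|\le\eta/5$, then (15) gives $|S-\bar S|\le S/4$ entrywise. In either case Lemma 1 yields
$$\|w^+-u^\mu\|\le\big(\tfrac14+\tfrac6{50}\big)\|e\|\le\tfrac12\|e\| .$$

*Following the path.* Start from $w^0$ with $\mu=4$. After $\lceil\log_2(240\Lambda)\rceil$ Newton steps the error is at most $\eta/10$. Then alternately multiply $\mu$ by $1-1/(240\Lambda)$ and take one Newton step. By (16), the error is at most $\eta/5$ before each step and $\eta/10$ after it.

Stop when $\mu\le1/(9\kappa)$, which takes $O(\Lambda^2)$ Newton steps. Then
$$\|w-v^*\|\le\eta/10+\Delta/8+\Delta/8\le\Delta/2 .$$

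By (2), we may begin with $w^0=v(-1)$ and $\Delta=2E$. After $\lceil\log_2(2\kappa/\epsilon)\rceil$ halvings, apply $q=f(w)$. The voltage error is at most $\kappa\|w-v^*\|\le\epsilon E$, and the number of steps is as stated.

For affine control functions with slopes $-\alpha_i$, we have $f^\eta=f$ and $S=(1+\mu)A$. Every applied injection then has the form (4). ∎

*Remarks.* The intermediate injections can be kept within finite limits if $q_i^{\max}-q_i^{\min}\ge\omega\alpha_i$ for a known $\omega>0$. Each vector $y$ to be multiplied by $X$ has $|y_i|/\alpha_i$ bounded in terms of $\kappa,\epsilon,E$. One can therefore apply a small common multiple of $y$ around the midpoints of the ranges, and rescale the response. In view of Theorem 3, Theorem 4 identifies a limit of the model and is not a practical design.

### F. An example

Consider the heavy-ball version of (3),
$$q(t+1)=q(t)+(1-a)^2\big(f(v(t))-q(t)\big)+a^2\big(q(t)-q(t-1)\big),$$
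with the standard tuning $a=(\sqrt{1+\kappa}-1)/(\sqrt{1+\kappa}+1)$. For affine curves it is stable on every network of gain at most $\kappa$. Its transfer function from $f(v)$ to $q$ at frequency $\omega$ is
$$s(\omega)=\Big(\cos\frac\omega2+\mathrm i\sqrt{1+\kappa}\,\sin\frac\omega2\Big)^{-2}.$$

Choose $\omega$ with $\sqrt{1+\kappa}\tan(\omega/2)=\sqrt3$, so that $\mathrm{Re}\,s(\omega)<-1/8$. Let the substation voltage of $\mathcal F(N,\kappa)$ oscillate at this frequency. By (13), the steady-state gain to the last bus is $1/\det(I+s(\omega)G)$, which tends to $e^{-\kappa s(\omega)}$ as $N\to\infty$.

For large $N$ the oscillation is therefore amplified by more than $e^{\kappa/8}$. On the same feeders, the pseudo-gradient rule with $\gamma=1/(1+\kappa)$ amplifies every disturbance by $O(\kappa^{3/2})$.

## VI. Conclusion

In the linearized model, the best network-independent linear rules have a worst-bus settling time of order $\kappa^{3/4}$ on radial networks of arbitrary size, and of order $\kappa$ on meshed ones, at fixed accuracy. The radial improvement requires exponentially large amplification of fluctuations. Pseudo-gradient control has size-independent guarantees for all non-increasing Lipschitz curves, and is within logarithmic factors of the fastest linear rule with polynomial amplification. We have not treated AC power flow, multiphase coupling, or lower bounds for arbitrary nonlinear rules.
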